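# Sharp Large-Inventory Rates for Pricing Non-Perishable Products With a Two-Point Demand Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

A retailer prices $n$ units of a non-perishable product while learning whether its Poisson market is small or large. Araman and Caldentey (2009) proved that the optimal value and the prior average of the full-information values agree as $n\to\infty$. Assuming that the revenue rate has a continuous, negative second derivative, we determine their difference up to constant factors. We do the same, at each fixed nondegenerate prior, for the loss of their pricing policy and of decay balancing. The orders are explicit and change regime with the parameters. We also show that an overpricing inequality, which they proved for one unit and left open otherwise, can fail for every $n\ge2$. When the retailer may abandon the product, we characterize the large-inventory limit of the value function, which was also left open. Under an additional increasing failure rate condition, we find the exact order of convergence to that limit.

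Keywords: Dynamic pricing, Bayesian learning, value of information, large deviations, optimal stopping.

## 1 Introduction

This paper studies how much a retailer with a large stock loses by not knowing the size of his market, and how much more he loses by using a simple pricing rule.

We work in the model of Araman and Caldentey (2009), hereafter AC. Their main asymptotic result (Propositions 5 and 7) states that the value function $V$ is asymptotically equal to $\widetilde V$, the prior average of the full-information values. Its proof yields a one-sided geometric bound, based on selling at price zero. The policy derived from $\widetilde V$ is assessed numerically.

Section 2 recalls the model and states our assumptions, and Section 3 treats a known market size. Section 4 contains the main results: matching upper and lower bounds on $\widetilde V-V$ and on the loss of the policy. It also answers AC's question of whether that policy always overprices. Section 5 identifies the large-inventory limit when stopping is allowed. Section 6 extends the order of $\widetilde V-V$ to finitely many market sizes, none of them exactly break-even.

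Two messages emerge. First, the cost of ignorance can come mainly from the first units sold or mainly from the last ones, and an explicit inequality decides which. Second, although a small pricing error has a quadratic cost, the loss of the policy need not be quadratic in $\widetilde V-V$. For an open set of parameters the two have the same order.

We end the Introduction with related work. The intensity control formulation is due to Gallego and van Ryzin (1994). Farias and Van Roy (2010) introduced decay balancing. They proved that, without a terminal reward, it earns at least one third of the optimum for Gamma priors and exponential reservation prices. That guarantee holds at every inventory level but does not give a rate. We know of no earlier matching bounds in AC's model.

With a fixed price and unlimited stock, the stopping problem is a Poisson bandit, solved in closed form by Presman (1991) and Keller and Rady (2010). Their power solution and cutoff formula are the starting point of Section 5, where price control makes the equation nonlinear. Controlled learning rates with Brownian signals are studied by Moscarini and Smith (2001) and Campbell et al. (2025). Our proofs use exponential tilting with a local limit theorem, as in Chernoff (1952) and Bahadur and Ranga Rao (1960). They also use the standard fixed-point construction of unstable manifolds for delay equations (Hale and Verduyn Lunel 1993).

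## 2 Model Description

The retailer chooses an intensity $\lambda_t\in[0,\Lambda]$, adapted to the sales history, by posting the price $p(\lambda_t)$. Sales occur at rate $\theta\lambda_t$ and are discounted at rate $r>0$. When he finishes with the product he collects $R>0$.

Let $c(\lambda)=\lambda p(\lambda)$, with maximizer $\lambda^*$ and maximum $c^*$. As in AC, we normalize so that $c^*=rR$. Except in Section 6, $\theta$ takes one of two values $0<\theta_L<1<\theta_H$, and $q=\mathbb P(\theta=\theta_L)$. **We assume (A) throughout. Condition (B) is used only in Proposition 5.**

**(A)** $c$ is continuous on $[0,\Lambda]$, $c(0)=c(\Lambda)=0$, and $c''$ is continuous and negative on $(0,\Lambda]$.

**(B)** $\lambda p'(\lambda)$ is nonincreasing. This is AC's increasing failure rate condition.

AC's exponential, linear and quadratic models satisfy both conditions.

Let $W(n,\theta)$ be the optimal value when $\theta$ is known and all $n$ units must be sold. Let $V(n,q)$ be the value when $\theta$ is unknown, and $U(n,q)$ the value when the retailer may also stop at any time. All three equal $R$ at $n=0$.

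Put $\Psi(z)=\max_\lambda\{\lambda z+c(\lambda)\}$, let $\zeta(z)$ be the maximizer, and let $\Phi=\Psi^{-1}$ on $(0,\infty)$. Write
$$\delta=\theta_H-\theta_L,\qquad h=\ln\frac{\theta_H}{\theta_L},\qquad \beta=\frac r{\lambda^*},\qquad \bar\theta(q)=q\theta_L+(1-q)\theta_H,$$
$$\widetilde V(n,q)=qW(n,\theta_L)+(1-q)W(n,\theta_H).$$
A sale moves the belief to $q^-=q\theta_L/\bar\theta(q)$. The generator of the state, per unit of intensity, is
$$\mathcal Lf(n,q)=\bar\theta(q)\,[f(n-1,q^-)-f(n,q)]+\delta q(1-q)f_q(n,q),$$
and the HJB equation is
$$\mathcal Lf=\bar\theta\,\Phi(rf/\bar\theta).\tag{1}$$

We use the following results of AC (Propositions 1, 4, 5, 7 and 9–11).

**(F1)** $W(n,\theta)$ lies between $R$ and $\theta R$, and $W(n,\theta)+\Phi(rW(n,\theta)/\theta)=W(n-1,\theta)$.

**(F2)** $V(n,\cdot)$ is $C^1$ on $(0,1)$, solves (1), and satisfies $W(n,\theta_L)\le V\le\widetilde V$. The optimal intensity is $\lambda_V^*=\zeta(\Phi(rV/\bar\theta))$.

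**(F3)** $U(n,\cdot)$ is convex, nonincreasing and $C^1$ on $(0,1)$. There are thresholds $q_n^*$, increasing from $q_1^*=(\theta_H-1)/\delta$ to a limit $q^*_\infty<1$, such that $U$ solves (1) for $q<q_n^*$ and equals $R$ otherwise. The threshold $q_n^*$ is the root of
$$T_n(q)=U(n-1,q^-)-R-\Phi(c^*/\bar\theta(q)).$$
Finally, $U(n,\cdot)$ increases uniformly to a limit $U_\infty\ge R\max\{\bar\theta,1\}$, with $U_\infty(0)=\theta_HR$.

We write $a_n\asymp b_n$ if $a_n/b_n$ lies between two positive constants for all large $n$. The constants may depend on the model and on the fixed prior.

## 3 Pricing With a Known Market Size

Let $\rho(\theta)=\theta/(\theta+\beta)$, the expected discount factor between two sales at intensity $\lambda^*$. Write $\rho_L$ and $\rho_H$ for its two values, and put $y_n(\theta)=rW(n,\theta)/\theta$. The next lemma makes precise an expansion in the proof of AC's Proposition 8.

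**Lemma 1** *For positive $\theta\neq1$, the ratio $(y_n(\theta)-c^*)/\rho(\theta)^n$ has a finite nonzero limit with the sign of $1-\theta$.*

Proof: Section A1 of the Appendix. □

Thus $R\bar\theta(q)-\widetilde V(n,q)\asymp\rho_H^n$ for $q<1$. We will see that the cost of not knowing $\theta$ is exponentially smaller.

## 4 Pricing With an Unknown Market Size

The rates are determined by the strictly log-convex function
$$g(s)=\frac{\theta_He^{-sh}}{\theta_H+\beta-s\delta},\qquad 0\le s<\frac{\theta_H+\beta}{\delta}.$$
It satisfies $g(0)=\rho_H$ and $g(1)=\rho_L$, and it is minimized at
$$s_0=\frac{\theta_H+\beta}\delta-\frac1h>0.$$
For $k=1,2$, put $t_k=\min\{k,s_0\}$ and $\gamma_k=g(t_k)$. Define
$$\Gamma_k(n)=\sum_{m=1}^n\rho_H^{2km}\,a_k(n-m),\qquad a_k(j)=\begin{cases}\gamma_k^j&\text{if }s_0\ge k,\\ (j+1)^{-1/2}\gamma_k^j&\text{if }s_0<k.\end{cases}\tag{2}$$
Summation gives the following orders for $\Gamma_k(n)$.

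| | $\gamma_k<\rho_H^{2k}$ | $\gamma_k=\rho_H^{2k}$ | $\gamma_k>\rho_H^{2k}$ |
|---|---|---|---|
| $s_0\ge k$ | $\rho_H^{2kn}$ | $n\,\gamma_k^n$ | $\gamma_k^n$ |
| $s_0<k$ | $\rho_H^{2kn}$ | $n^{1/2}\gamma_k^n$ | $n^{-1/2}\gamma_k^n$ |

**Proposition 1** *Under (A), for every $q\in(0,1)$,*
$$\widetilde V(n,q)-V(n,q)\;\asymp\;\max_{q'\in[0,1]}\big[\widetilde V(n,q')-V(n,q')\big]\;\asymp\;\Gamma_1(n).$$

Proof: Section A3 of the Appendix. □

Term $m$ of (2) measures the cost incurred while $m$ units remain. If $\gamma_1<\rho_H^2$, the first sales dominate: little has been learned, but the two full-information prices are close. If $\gamma_1>\rho_H^2$, the last sales dominate. The prices then differ substantially, and the cost comes from misleading or inconclusive sales histories.

### 4.1 Performance of the Approximate Policies

AC's *asymptotic policy* is $\widetilde\lambda=\zeta(\widetilde z)$, where
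$$\widetilde z(n,q)=q^-\,\Phi(y_n(\theta_L))+(1-q^-)\,\Phi(y_n(\theta_H)).$$
*Decay balancing* uses the intensity $\zeta(\Phi(r\widetilde V/\bar\theta))$.

AC prove that $\widetilde\lambda(1,q)\le\lambda_V^*(1,q)$, so their policy overprices the last unit. They leave the case $n\ge2$ open. The inequality does not extend.

**Proposition 2** *Assume (A).*

*i) In every instance there are $n_0$ and $q_0>0$ such that $\widetilde\lambda(n,q)>\lambda_V^*(n,q)$ for all $n\ge n_0$ and $0<q\le q_0$.*

*ii) Fix $c$, $\theta_L$, $\theta_H$ and $n\ge2$. For all sufficiently large $r$, with $R=c^*/r$, we have $\widetilde\lambda(n,q)>\lambda_V^*(n,q)$ for every $q\in(0,1)$.*

Proof: Section A4 of the Appendix. □

A quantitative form of part (i) supplies the lower bound in the next result.

**Proposition 3** *Assume (A), and let $J(n,q)$ be the expected payoff of either the asymptotic policy or decay balancing. For every fixed $q\in(0,1)$,*
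$$V(n,q)-J(n,q)\asymp\Gamma_2(n).$$
*The same holds if the policy switches to $\lambda_V^*$ once the stock falls to a fixed level.*

Proof: Section A5 of the Appendix. □

Remarks.

1. Log-convexity gives $\gamma_1^2\le g(t_2/2)^2\le\rho_H\gamma_2$. Hence the loss has the order of $(\widetilde V-V)^2$ if and only if $\gamma_2<\rho_H^4$. If $s_0<1$ and $\gamma_1>\rho_H^2$, it has the order of $\widetilde V-V$ itself.

2. AC suggest solving the dynamic program exactly for the last few units. With a fixed switching level, this leaves the order of the loss unchanged.

The table below evaluates the formulas for $\theta_L=0.8$ and $\theta_H=1.2$, with bases rounded to three decimals. The third row is AC's example $\lambda(p)=10e^{-p}$, $r=1$.

| $\beta$ | $R\bar\theta-V$ | $\widetilde V-V$ | $V-J$ |
|---|---|---|---|
| $0.01$ | $0.992^n$ | $0.984^n$ | $n^{-1/2}\,0.970^n$ |
| $0.1$ | $0.923^n$ | $n^{-1/2}\,0.885^n$ | $n^{-1/2}\,0.885^n$ |
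| $e/10$ | $0.815^n$ | $0.746^n$ | $n^{-1/2}\,0.744^n$ |
| $1$ | $0.545^n$ | $0.444^n$ | $0.381^n$ |

## 5 Pricing With the Option to Stop

AC bound $U_\infty$ between two piecewise linear functions and leave its characterization open. We describe it in the log-odds $x=\ln(q/(1-q))$. Put $\hat\theta(x)=\theta_H+\theta_Le^x$ and
$$\omega(x)=R\,[(1-\theta_L)e^x-(\theta_H-1)].$$
Then $(1-q)\omega(x)=R-R\bar\theta(q)$ is the gain from stopping now rather than selling forever.

The function $\varphi(s)=\delta s-\theta_H(1-e^{-sh})$ is strictly convex and vanishes at $0$ and $1$. For $b>0$, let $\nu(b)>1$ be the positive root of $\varphi(s)=b$, and write $\nu=\nu(\beta)$. Consider the equation
$$\delta w'(x)+\theta_H[w(x-h)-w(x)]=\hat\theta(x)\,\Phi\!\left(c^*+\frac{r\,w(x)}{\hat\theta(x)}\right).\tag{3}$$

**Proposition 4** *Assume (A).*

*i) For each $K>0$, equation (3) has exactly one positive solution $w_K$ on $\mathbb R$ such that $e^{-\nu x}w_K(x)\to K$ as $x\to-\infty$. It is strictly increasing in $K$.*

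*ii) There is a smallest $K^*$ such that $w_{K^*}\ge\omega$ on $\mathbb R$. The two curves touch at exactly one point, the log-odds of $q^*_\infty$, and*
$$U_\infty(q)=\begin{cases}R\bar\theta(q)+(1-q)\,w_{K^*}(x)&\text{if }0<q\le q_\infty^*,\\ R&\text{if }q\ge q^*_\infty.\end{cases}$$

*iii) Let $\beta_0=r\Phi(c^*/\theta_L)/(c^*/\theta_L-c^*)$. Then*
$$Q(\nu(\beta))\le q_\infty^*\le Q(\nu(\beta_0)),\qquad Q(s)=\frac{s(\theta_H-1)}{s(\theta_H-1)+(s-1)(1-\theta_L)}.$$

Proof: Section A6 of the Appendix. □

Part (ii) is not a closed form. It replaces an infinite recursion of free-boundary problems by one equation and a monotone search over $K$. The proof constructs $w_K$ by a contraction followed by forward integration.

In part (iii), $Q$ is the cutoff formula of the fixed-price bandit. In AC's example it gives $0.615<q_\infty^*<0.624$, whereas their Proposition 10 gives approximately $[0.50,\,0.85]$.

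### 5.1 Rates and an Approximate Policy

The *stationary policy* uses the intensity $\lambda_\infty=\zeta(\Phi(rU_\infty/\bar\theta))$ until the belief is at least $q^*_\infty$ or the stock runs out. Let $J_\infty(n,q)$ be its payoff.

**Proposition 5** *Assume (A) and (B). For all $n$ and $q$,*
$$U_\infty(q)-R(\theta_H-1)\rho_H^n\le J_\infty(n,q)\le U(n,q)\le U_\infty(q).$$
*Moreover, $U_\infty(q)-U(n,q)\asymp\rho_H^n$ for every $q\in(0,q^*_\infty)$, and $q_\infty^*-q_n^*\asymp\rho_H^n$.*

Proof: Section A7 of the Appendix. □

This gives an asymptotically exact approximation and an asymptotically optimal policy for the stopping problem.

## 6 Extension to Finitely Many Market Sizes

Let $\theta$ take the values $0<\theta_1<\dots<\theta_d$, $d\ge2$, with positive probabilities $\pi_i$, and suppose that all units must be sold. Put $\widetilde V(n,\pi)=\sum_i\pi_iW(n,\theta_i)$. Let $\Gamma_1^{ij}$ be (2) computed with $(\theta_i,\theta_j)$ in place of $(\theta_L,\theta_H)$. The following result sharpens AC's Proposition 12.

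**Proposition 6** *Assume (A), and suppose that no $\theta_i$ equals $1$. Then*
$$\widetilde V(n,\pi)-V(n,\pi)\asymp\sum_{i<j}\Gamma_1^{ij}(n).$$

Proof: Section A8 of the Appendix. □

## 7 Concluding Remarks

With a two-point prior and no stopping option, one function $g$ governs both the approximation and the policy. The value gap has exponential base $\max\{\rho_H^2,\gamma_1\}$, and the policy loss has base $\max\{\rho_H^4,\gamma_2\}$. With the stopping option, the limit is selected by a tangency condition, and under (B) it is approached at rate $\rho_H^n$.

We have not identified the leading constants, and priors with infinite support are not covered. It would also be interesting to find a correction to $U_\infty$ whose error is $o(\rho_H^n)$.

## APPENDIX: Proofs

The letter $C$ denotes a positive constant that may change from line to line.

### A1. Preliminaries and Proof of Lemma 1

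Under (A), $\Psi'=\zeta$ and $\Phi'=1/(\zeta\circ\Phi)$. For each $y_0>0$, the function $\zeta$ is Lipschitz and bounded away from zero on $[\Phi(y_0),\infty)$. Near $0$ it is $C^1$, with $\zeta'(0)=-1/c''(\lambda^*)>0$. Consequently:

- $\Phi$ is concave, $\Phi(c^*)=0$ and $r\Phi'(c^*)=\beta$;
- on $[y_0,\infty)$, $\Phi'$ is Lipschitz and lies between two positive constants;
- $\Phi$ is $C^2$ near $c^*$, with $\Phi''(c^*)<0$.

In the two-point model, (F1)–(F3) allow us to take $y_0=c^*\theta_L/\theta_H$ throughout.

Put $e_n=y_n(\theta)-c^*$, so that $e_0=c^*(1-\theta)/\theta$. By (F1),
$$e_n\Big(\theta+r\int_0^1\Phi'(c^*+ue_n)\,du\Big)=\theta e_{n-1}.\tag{a1}$$
Thus $e_n$ keeps its sign and decays geometrically. It follows that $e_n/e_{n-1}=\rho(\theta)(1+O(|e_n|))$ with summable errors. The product of the positive correction factors converges to a positive limit. □

### A2. A Linear Equation

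For a function $f(n,q)$, write $\hat f(n,x)=f(n,q)/(1-q)$. Direct substitution gives
$$\widehat{\mathcal Lf}(n,x)=\delta\hat f_x(n,x)+\theta_H[\hat f(n-1,x-h)-\hat f(n,x)].$$

Suppose that $(b-\mathcal L)f=S$, with $f(0,\cdot)=0$ and $b,S\ge0$. Suppose also that, at each inventory level, the three functions are bounded and continuous on $(0,1)$ and $f$ is $C^1$. Reading $b$ as a function of $x$ and integrating, we obtain
$$\hat f(n,x)=\int_0^\infty e^{-\theta_Hu-\int_0^ub(n,x+\delta v)dv}\big[\theta_H\hat f(n-1,x+\delta u-h)+\hat S(n,x+\delta u)\big]du.\tag{a2}$$
The boundary term vanishes because $|\hat f|\le C(1+e^x)$ and $\delta<\theta_H$. The solution of (a2) increases with $S$ and decreases with $b$.

Now let $b(m,\cdot)=b_m$ be constant at each level, and let $\hat S(m,x)=\sigma_me^{sx}\chi(x)$. Suppose that the numbers $\ell_j=\theta_H-s\delta+b_j$ are positive. Iterating (a2) gives
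$$\hat f(n,x)=e^{sx}\sum_{m=1}^n\frac{\sigma_m}{\ell_m}\Big(\prod_{j=m+1}^n\frac{\theta_He^{-sh}}{\ell_j}\Big)\,\mathbb E\chi(x+Y_{m,n}).\tag{a3}$$
Here $Y_{m,n}=\delta\sum_{j=m}^n\xi_j-(n-m)h$, and the $\xi_j$ are independent exponential variables with rates $\ell_j$.

The next lemma uses only $0<\theta_L<\theta_H$.

**Lemma A1** *Let $f,b,S$ be as in (a2), with $|b(m,q)-\beta|\le C\varrho^m$ for some $\varrho<1$. Let $\sigma_m>0$, $k\in\{1,2\}$ and $t=t_k$.*

*i) If $s\in[0,1]$ and $\hat S(m,x)\le\sigma_me^{sx}$, then $\hat f(n,x)\le Ce^{sx}\sum_{m=1}^n\sigma_mg(s)^{n-m}$, uniformly in $x$.*

*ii) Suppose that $\hat S(m,x)\le\sigma_me^{tx-\epsilon|x|}$, where $\epsilon=0$ if $s_0\ge k$ and $\epsilon>0$ otherwise. If $t>1$, suppose also that $b(m,q)\ge\beta-Cq$. Then, uniformly in $x$,*
$$\hat f(n,x)\le Ce^{tx}\sum_{m=1}^n\sigma_ma_k(n-m).$$

*iii) Suppose that $\hat S(m,x)\ge\sigma_me^{kx}$ for $m\ge m_0$ and $x\le x_0$. Then for each $x$ there are $N$ and $C$ such that*
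$$\hat f(n,x)\ge C^{-1}\sum_{m=m_0}^{n-N}\sigma_ma_k(n-m).$$

Proof: For upper bounds, replace $b$ by $b_m^-=\max\{0,\beta-C\varrho^m\}$. For lower bounds, replace it by $b_m^+=\beta+C\varrho^m$.

Suppose that the rates $\ell_j$ lie in a compact subset of $(0,\infty)$. This holds for $b^+$ with $s=t$, and for $b^-$ with $s\le1$. Since $\sum_j|b_j^\pm-\beta|<\infty$, the product in (a3) is within constant factors of $g(s)^{n-m}$. This proves (i).

Put $M=n-m+1$. The variance of $Y_{m,n}$ is of order $M$, and
$$\mathbb EY_{m,n}=(n-m)(\ln g)'(s)+O(1).$$
For $M\ge2$, the characteristic function of the standardized variable is bounded in modulus by
$$\big(1+\tau^2/(CM)\big)^{-M/2}\le\big(1+\tau^2/(2C)\big)^{-1}.$$
By Lyapunov's theorem and Fourier inversion, the standardized density converges to the normal density as $M\to\infty$, uniformly in its argument and in the rates. We draw three consequences.

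(a) The density of $Y_{m,n}$ is at most $CM^{-1/2}$.

(b) If $s\le s_0$, then $\mathbb P(x+Y_{m,n}\le x_0)\ge1/3$ for large $M$.

(c) If $s=s_0$, then $\mathbb P(x_0-1\le x+Y_{m,n}\le x_0)\ge C^{-1}M^{-1/2}$ for large $M$.

Take $s=t$ in (a3). Part (iii) follows from (b) when $t=k$. When $t<k$, it follows from (c), because $e^{kx}\ge C^{-1}e^{tx}$ on $[x_0-1,x_0]$. For $t\le1$, part (ii) is immediate if $\epsilon=0$, and follows from (a) if $\epsilon>0$.

It remains to prove (ii) for $t>1$, where finitely many $\ell_j$ may be nonpositive. Decrease $\epsilon$, if necessary, so that $t-\epsilon\ge1$ and $(t+\epsilon)\delta<\theta_H+\beta$. We claim that, for each $m$,
$$\hat f(m,x)\le C_me^{tx-\epsilon|x|}.\tag{a4}$$
For $x\ge0$, this follows from the boundedness of $f(m,\cdot)$. For $x<0$, put $u_0=-x/\delta$. Since $q\le e^x$, the extra hypothesis gives
$$\int_0^ub(m,x+\delta v)\,dv\ge\beta u-C\qquad\text{for }u\le u_0.$$
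Split (a2) at $u_0$ and use induction on $m$:
$$\hat f(m,x)\le C_m'\int_0^{u_0}e^{-(\theta_H+\beta)u}e^{(t+\epsilon)(x+\delta u)}du+Ce^{-(\theta_H+\beta)u_0}\hat f(m,0)\le C_me^{(t+\epsilon)x}.$$
This proves (a4).

Choose $m_1$ so that $\ell_j\ge(\theta_H+\beta-t\delta)/2$ for $j>m_1$. Restart (a2) at level $m_1+1$, treating $\theta_H\hat f(m_1,x-h)$ as part of the source. By (a4), this only multiplies $\sigma_{m_1+1}$ by a constant. The preceding argument now applies. □

Consecutive terms of (2) have ratios bounded above and away from zero. Hence, when $\sigma_m$ is a constant multiple of $\rho_H^{2km}$, the truncated sum in (iii) has order $\Gamma_k(n)$.

### A3. Proof of Proposition 1

The constant intensity $\lambda^*$ earns $\mathbb E[\theta R+(1-\theta)R\rho(\theta)^n]$. Therefore
$$V(n,q)\ge R\bar\theta(q)-R(\theta_H-1)\rho_H^n.\tag{a5}$$
Put
$$G=\widetilde V-V,\qquad y_V=rV/\bar\theta,\qquad z_V=\Phi(y_V),$$
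$$\widetilde y=r\widetilde V/\bar\theta=q^-y_n(\theta_L)+(1-q^-)y_n(\theta_H).$$
By (a5), (F2) and Lemma 1, both $y_V$ and $\widetilde y$ are within $C\rho_H^n$ of $c^*$, uniformly in $q$.

Since $\widetilde V$ is linear in $q$, (F1) gives
$$\mathcal L\widetilde V=\bar\theta\,[\widetilde V(n-1,q^-)-\widetilde V(n,q^-)]=\bar\theta\,\widetilde z.$$
Subtracting (1), we obtain $(b-\mathcal L)G=S$, where
$$b=r\int_0^1\Phi'\big(y_V+u(\widetilde y-y_V)\big)du,\qquad S=\bar\theta\,[\Phi(\widetilde y)-\widetilde z]\ge0.\tag{a6}$$
In particular, $|b(n,q)-\beta|\le C\rho_H^n$.

The bracket in $S$ is the Jensen gap of $\Phi$ for a two-point distribution with variance
$$q^-(1-q^-)\,\big(y_n(\theta_L)-y_n(\theta_H)\big)^2.$$
The gap is at most $C$ times this variance. As both points approach $c^*$, its ratio to the variance tends to $|\Phi''(c^*)|/2$, uniformly in $q$. Also,
$$\frac{\bar\theta\,q^-(1-q^-)}{1-q}=\frac{\theta_L\theta_He^x}{\hat\theta(x)}.$$
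Lemma 1 therefore gives a constant $A>0$ such that, uniformly in $x$,
$$\hat S(n,x)\le C\rho_H^{2n}\min\{e^x,1\},\qquad \hat S(n,x)=(A+o(1))\,\rho_H^{2n}\frac{e^x}{\hat\theta(x)}\quad(n\to\infty).\tag{a7}$$

Apply Lemma A1(ii) with $k=1$ and $\epsilon=\min\{t_1,1-t_1\}$. It yields
$$G(n,q)\le Cq^{t_1}(1-q)^{1-t_1}\Gamma_1(n)\le C\,\Gamma_1(n),$$
uniformly on $(0,1)$. At $q\in\{0,1\}$ we have $G=0$. The lower bound at each interior $q$ follows from (a7) and Lemma A1(iii). □

### A4. Proof of Proposition 2

By (a6),
$$\bar\theta\,(\widetilde z-z_V)=bG-S.\tag{a8}$$
The function $\zeta$ is nondecreasing, and strictly increasing near $0$. In both parts of the proposition, $\widetilde z$ tends to $0$ uniformly in $q$. It therefore suffices to prove that $bG>S$.

– *Part (i).* Fix $N$ and $0<A'<A/\theta_H$. By (a7), there is $x'$ such that $\hat S(m,x)\ge A'\rho_H^{2m}e^x\mathbf 1\{x\le x'\}$ for large $m$.

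Use (a3) with $s=1$ and $b^+$, keeping only the terms $m=n-j$ with $0\le j\le N$. For these terms, $\mathbb P(x+Y_{m,n}\le x')\to1$ as $x\to-\infty$, uniformly in $n$. Also, $b\to\beta$ and $\beta/(\theta_L+\beta)=1-\rho_L$. Letting $A'\uparrow A/\theta_H$ and $N\to\infty$, we get
$$\liminf_{n\to\infty,\;x\to-\infty}\frac{bG}{S}\ge(1-\rho_L)\sum_{j\ge0}\Big(\frac{\rho_L}{\rho_H^2}\Big)^j>1,$$
where the series may diverge. This proves (i). Together with (a7) and (a8), it also gives $m_0$ and $x_0$ such that
$$\widetilde z-z_V\ge C^{-1}\rho_H^{2m}e^x\qquad\text{at all levels }m\ge m_0\text{ and all }x\le x_0.\tag{a9}$$

– *Part (ii).* Here $\asymp$ refers to $r\to\infty$, with constants independent of $q$. By (a1), $|y_m(\theta)-c^*|\asymp r^{-m}$ for $1\le m\le n$, and the deviations have opposite signs for $\theta_L$ and $\theta_H$. The Jensen estimate of Section A3 gives
$$\hat S(m,x)\asymp r^{-2m}\min\{e^x,1\}.$$
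Moreover, $b\asymp r$. Since $\min\{e^x,1\}$ is nondecreasing, (a2) gives $\hat G(1,x)\ge C^{-1}r^{-3}\min\{e^x,1\}$. Dropping the source at higher levels and using induction, we get
$$\hat G(n,x)\ge C^{-1}r^{-n-2}\min\{e^x,1\}.$$
Hence $bG/S\ge C^{-1}r^{n-1}$, which exceeds $1$ for large $r$ when $n\ge2$. □

### A5. Proof of Proposition 3

Write the policy as $\lambda=\zeta(z)$, where $z=\widetilde z$ or $z=\Phi(\widetilde y)$. In both cases $\widetilde z\le z\le\Phi(\widetilde y)$.

Conditioning on the first sale gives $(r/\lambda-\mathcal L)J=\bar\theta\,p(\lambda)$. Since $c(\lambda)=\Psi(z)-\lambda z$ and $rV=\bar\theta\,\Psi(z_V)$, it follows that
$$\Big(\frac r\lambda-\mathcal L\Big)(V-J)=S^J,\qquad S^J=\frac{\bar\theta}\lambda\int_z^{z_V}[\zeta(u)-\zeta(z)]\,du.$$
By Section A1, $0\le S^J\le C(z-z_V)^2$. At all large inventory levels $z$ and $z_V$ are near $0$, so there we also have $S^J\ge C^{-1}(z-z_V)^2$.

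We next check the hypotheses of Lemma A1 on $r/\lambda$. At level $m$ we have $|z|\le C\rho_H^m$, so $|r/\lambda-\beta|\le C\rho_H^m$. Since $y_m(\theta_H)\le c^*$, we have $\widetilde y\le c^*+Cq$. Thus $\lambda\le\lambda^*+Cq$ and $r/\lambda\ge\beta-Cq$.

– *Lower bound.* By (a9), $\hat S^J(m,x)\ge C^{-1}\rho_H^{4m}e^{2x}$ for large $m$ and $x\le x_0$. Apply Lemma A1(iii) with $k=2$.

– *Upper bound.* Let $t=t_2$. Log-convexity gives $g(t/2)^2\le g(0)g(t)<\gamma_2$. If $t=2$, put $s=1$. Otherwise choose $s\le1$ slightly larger than $t/2$, so that
$$2s-1<t<2s\qquad\text{and}\qquad g(s)^2<\gamma_2.$$
In either case, choose $\alpha>g(s)$ with $\alpha^2<\gamma_2$. By (a7) and Lemma A1(i),
$$\hat G(m,x)+\hat S(m,x)\le Ce^{sx}\sum_{j=1}^m\rho_H^{2j}g(s)^{m-j}\le Ce^{sx}(\rho_H^{2m}+\alpha^m).$$
Equations (a6) and (a8) give $|z-z_V|\le C(G+S)$. Consequently,
$$\hat S^J(m,x)\le C(\rho_H^{4m}+\alpha^{2m})\frac{e^{2sx}}{1+e^x}\le C(\rho_H^{4m}+\alpha^{2m})\,e^{tx-\epsilon|x|},$$
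where $\epsilon=\min\{2s-t,\;t+1-2s\}$. Apply Lemma A1(ii). The terms $\rho_H^{4m}$ contribute $\Gamma_2(n)$. Since $\alpha^2<\gamma_2$, the remaining terms contribute
$$\sum_{m=1}^n\alpha^{2m}a_2(n-m)\le Ca_2(n)\le C\,\Gamma_2(n).$$

Finally, suppose that the policy switches to $\lambda_V^*$ at a fixed level. At and below that level $V-J=0$, and we may take the source to be $0$ and $b$ to be $\beta$. Both arguments apply after increasing $m_0$. □

### A6. Proof of Proposition 4

Write (3) as $\mathcal Dw=F(x,w)$, and set $F(x,w)=\beta w$ for $w<0$. Then $F(x,0)=0$ and $r/\Lambda\le F_w\le\beta$. The remainder $P(x,w)=\beta w-F(x,w)$ satisfies $0\le P_w\le C|w|$, uniformly in $x$.

We use the following comparison principle.

**(CP)** *Let $u$ be $C^1$ on $(-\infty,a]$, with $u(-\infty)=0$ and $u(a)\le0$. If $\mathcal Du>0$ wherever $u>0$, then $u\le0$ on $(-\infty,a]$.*

Indeed, a positive maximum would be attained at an interior point, and $\mathcal Du\le0$ there. Since $F$ is strictly increasing in $w$, the hypothesis on $\mathcal Du$ holds for the difference of any two solutions.

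– *Part (i).* Put $\kappa=h\theta_He^{-\nu h}/\delta$. We have $\kappa<1$ because $\varphi'(\nu)>0$. Substitute $w=Ke^{\nu x}v$ in (3) and integrate from $-\infty$, using $v(-\infty)=1$:
$$v(x)=1-\kappa+\frac\kappa h\int_{x-h}^xv(u)\,du-\frac1{\delta K}\int_{-\infty}^xe^{-\nu u}P\big(u,Ke^{\nu u}v(u)\big)\,du.\tag{a10}$$
Consider continuous functions $v:(-\infty,a]\to[1/2,1]$ with the supremum norm. The subtracted term is nonnegative, and both its size and its Lipschitz constant in $v$ are at most $CKe^{\nu a}$. Hence there is $\epsilon_0>0$ such that, whenever $Ke^{\nu a}\le\epsilon_0$, the right side maps this set into itself and contracts by the factor $(1+\kappa)/2$.

The fixed point depends continuously on $K$. It tends to $1$ at $-\infty$, because (a10) gives $\limsup|v-1|\le\kappa\limsup|v-1|$ there. Differentiating (a10) recovers (3). Conversely, any solution with the required asymptotics satisfies (a10), and so equals the fixed point on some half-line.

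Since $F$ is globally Lipschitz in $w$, the solution extends uniquely to $\mathbb R$ over successive intervals of length $h$.

Set $w_0=0$. If $K'>K\ge0$ and $w_{K'}(a)\le w_K(a)$ for some $a$, then (CP) contradicts the asymptotics at $-\infty$. This proves positivity and strict monotonicity.

– *Part (iii).* By (F3) and (1), the derivatives of $U(n,\cdot)$ converge locally uniformly on $(0,q^*_\infty)$. Thus $U_\infty$ solves (1) on that interval. The function
$$T_\infty(q)=U_\infty(q^-)-R-\Phi(c^*/\bar\theta(q))$$
is strictly decreasing and, by uniform convergence, vanishes at $q^*_\infty$. By (1), the left derivative of $U_\infty$ at $q^*_\infty$ is then zero. So $U_\infty$ is $C^1$ on $(0,1)$.

Let $x^*$ be the log-odds of $q^*_\infty$, and put $w=\hat U_\infty-R\hat\theta$. Then $w\ge\max\{0,\omega\}$, $w(-\infty)=0$, and $w=\omega$ on $[x^*,\infty)$. Since $\mathcal D\hat\theta=0$ and $T_\infty<0$ beyond $q^*_\infty$,
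$$\mathcal Dw=F(x,w)\ \text{ for }x\le x^*,\qquad \mathcal Dw<F(x,w)\ \text{ for }x>x^*.\tag{a11}$$
Also $w(x^*)>0$, because $w\ge0$ and $w'(x^*)=\omega'(x^*)>0$.

Convexity gives $U_\infty\le qR+(1-q)\theta_HR\le R\bar\theta/\theta_L$. Hence $rU_\infty/\bar\theta\in[c^*,c^*/\theta_L]$, and concavity of $\Phi$ gives $\beta_0w\le\mathcal Dw\le\beta w$ for $x\le x^*$. Since $\mathcal De^{sx}=\varphi(s)e^{sx}$, two applications of (CP) yield
$$w(x^*)e^{\nu(\beta)(x-x^*)}\le w(x)\le w(x^*)e^{\nu(\beta_0)(x-x^*)},\qquad x\le x^*.\tag{a12}$$
Comparing derivatives at $x^*$, we get
$$\nu(\beta_0)\le\omega'(x^*)/\omega(x^*)\le\nu(\beta).$$
On $\{\omega>0\}$, the ratio $\omega'/\omega$ is decreasing, and it equals $s>1$ at the log-odds of $Q(s)$. This proves (iii).

– *Part (ii).* By (a12), we can choose $a<x^*$ with $0<w(a)\le\epsilon_0/2$. For $0<K\le\epsilon_0e^{-\nu a}$, the value $w_K(a)$ is continuous in $K$ and lies between $Ke^{\nu a}/2$ and $Ke^{\nu a}$. Hence $w_{K^*}(a)=w(a)$ for some $K^*$. By (CP) and forward uniqueness, $w_{K^*}=w$ on $(-\infty,x^*]$, which is the stated formula.

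Put $u=w_{K^*}-w$. On $(x^*,x^*+h]$ we have $u(x-h)=0$, so (a11) gives
$$\delta u'>\theta_Hu+F(x,w_{K^*})-F(x,w).$$
The right side is a bounded multiple of $u$, and $u(x^*)=0$. Thus $u>0$ on this interval. If $u(a')\le0$ at a later point $a'$, then (CP) would give $u\le0$ on $(-\infty,a']$, a contradiction. Therefore $w_{K^*}>\omega$ for $x>x^*$.

For $x<x^*$ we also have $w>\omega$. Otherwise the nonincreasing function $U_\infty$ would equal $R$ on an interval to the left of $q^*_\infty$. Equation (1) would then force $T_\infty=0$ on that interval, which is impossible.

So $x^*$ is the only contact point. For $K<K^*$, part (i) gives $w_K(x^*)<\omega(x^*)$, and hence $K^*$ is minimal. □

### A7. Proof of Proposition 5

– *Upper bound.* Put $y=rU_\infty/\bar\theta\ge c^*$, so that $\lambda_\infty\ge\lambda^*$. The first-order condition, which is an inequality if $\lambda_\infty=\Lambda$, gives
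$$y\ge c(\lambda_\infty)-\lambda_\infty c'(\lambda_\infty)=-\lambda_\infty^2p'(\lambda_\infty).$$
By (B), the right side is at least $-\lambda_\infty\lambda^*p'(\lambda^*)=\lambda_\infty c^*/\lambda^*$. Hence the sales intensity, given the retailer's information, satisfies
$$\bar\theta\lambda_\infty\le\lambda^*U_\infty/R\le\theta_H\lambda^*.$$

Let $D_t$ count sales, and let $\tau_n$ be the time of the $n$th sale, with $\tau_n=\infty$ if the policy stops first. Since $(\rho_H^{-1}-1)\theta_H\lambda^*=r$, the process $e^{-rt}\rho_H^{-D_t}$ is a supermartingale. Thus $\mathbb Ee^{-r\tau_n}\le\rho_H^n$. Dynkin's formula and (1) now give
$$U_\infty(q)-J_\infty(n,q)=\mathbb E\big[e^{-r\tau_n}(U_\infty(q_{\tau_n})-R);\ \tau_n<\infty\big]\le R(\theta_H-1)\rho_H^n.$$
The other two inequalities follow from feasibility and (F3).

– *Lower bound.* Put $\Delta(n,q)=U_\infty(q)-U(n,q)\ge0$, and let $x_n^*$ be the log-odds of $q_n^*$. Since $U\ge V$, the bound (a5) holds for $U$. By (1) and concavity of $\Phi$, we get $\mathcal L\Delta\le b_n\Delta$ for $q<q_n^*$, where $b_n=\beta+C\rho_H^n$. Integrating and dropping the nonnegative boundary term gives, for $x<x_n^*$,
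$$\hat\Delta(n,x)\ge\int_0^{(x_n^*-x)/\delta}\theta_He^{-(\theta_H+b_n)u}\,\hat\Delta(n-1,x+\delta u-h)\,du.\tag{a13}$$

Fix $x'<x_1^*$. For $x\le x'$ we have $\hat\Delta(0,x)\ge R(\bar\theta-1)\ge C^{-1}$.

Iterating (a13) produces a walk with steps $\delta\xi_j-h$, where $\xi_j$ is exponential with rate $\theta_H+b_j$. These steps are stochastically dominated by i.i.d. steps with mean $\delta/(\theta_H+\beta)-h<0$. By the strong law, there is $x''$ such that the walk started at any $x\le x''$ stays below $x'-h$ with probability at least $1/2$. For such $x$,
$$\hat\Delta(n,x)\ge C^{-1}\prod_{j=1}^n\frac{\theta_H}{\theta_H+b_j}\ge C^{-1}\rho_H^n.$$

Now fix any $a<x^*$. For large $n$ and $x\le a$, restrict (a13) to $\delta u\le\min\{h,x^*-a\}/2$. Each such step lowers $x$ by at least $h/2$, so a bounded number of steps reaches $(-\infty,x'']$. Together with the upper bound, this gives $\Delta(n,q)\asymp\rho_H^n$ uniformly for $x\le a$.

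– *Thresholds.* Since $T_n(q_n^*)=0$ and $(q_n^*)^-\le(q_\infty^*)^-<q^*_\infty$,
$$T_\infty(q_n^*)=\Delta\big(n-1,(q_n^*)^-\big)\asymp\rho_H^n.$$
On $[q_1^*,q_\infty^*]$, the derivative of $T_\infty$ lies between two negative constants. As $T_\infty(q_\infty^*)=0$, we conclude that $q_\infty^*-q_n^*\asymp\rho_H^n$. □

### A8. Proof of Proposition 6

Write $\rho_i=\rho(\theta_i)$ and $\bar\theta=\sum_i\pi_i\theta_i$. A sale moves the belief to $\pi_i^-=\pi_i\theta_i/\bar\theta$. The derivative term of $\mathcal L$ is now taken along the flow $\pi_i(u)\propto\pi_ie^{-\theta_iu}$.

Define $\widetilde y$, $\widetilde z$ and $S$ as before, averaging under $\pi^-$. Then
$$\mathcal L\widetilde V=\bar\theta\,\Phi(\widetilde y)-S,\qquad |\widetilde y-c^*|\le C\rho_d^n,\qquad 0\le S\le C\rho_d^{2n}.$$
Extend $S$ to positive weight vectors by homogeneity of degree one. Put $b_m^+=\beta+B\rho_d^m$ and $b_m^-=\max\{0,\beta-B\rho_d^m\}$. The equations $(b^\pm-\mathcal L)f^\pm=S$, with $f^\pm(0,\cdot)=0$, have the solutions
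$$f^\pm(n,\pi)=\sum_{m=1}^n\int_{\mathbb R_+^{n-m+1}}e^{-\sum_{j=m}^nb_j^\pm u_j}\,S(m,\mu)\,du_m\cdots du_n,\tag{a14}$$
where $\mu_i=\pi_i\theta_i^{n-m}e^{-\theta_i(u_m+\dots+u_n)}$.

– *Comparison with $V$.* Let $\lambda$ and $J$ be the intensity and payoff of decay balancing. Then $(r/\lambda-\mathcal L)(\widetilde V-J)=S$, and $r/\lambda\ge b^-$ if $B$ is large. Hence $\widetilde V-V\le\widetilde V-J\le f^-$.

For the other direction, replacing $b^+$ by $\beta$ in (a14) shows that $f^+(n,\cdot)\le C\rho_d^n$, with $C$ independent of $B$. Put $f=\widetilde V-\epsilon f^+$. Choose $\epsilon\in(0,1]$, independently of $B$, so that $rf/\bar\theta$ is bounded away from zero. Then choose $B$ so large that $r\Phi'(rf/\bar\theta)\le b^+$. By concavity,
$$\mathcal Lf=\bar\theta\,\Phi(\widetilde y)-(1-\epsilon)S-\epsilon b^+f^+\le\bar\theta\,\Phi(rf/\bar\theta).$$
Equivalently, $\lambda\mathcal Lf+\bar\theta c(\lambda)\le rf$ for every $\lambda\in[0,\Lambda]$. Since $f$ is bounded and $f(0,\cdot)=R$, Dynkin's formula gives $V\le f$. Thus
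$$\epsilon f^+\le\widetilde V-V\le f^-.$$

– *Reduction to pairs.* Let $|\mu|=\sum_i\mu_i$. The Jensen estimate of Section A3 and Lemma 1 give, uniformly in $\mu$ for large $m$,
$$S(m,\mu)\asymp\sum_{i<j}\rho_j^{2m}\frac{\mu_i\mu_j}{|\mu|}\asymp\sum_{i<j}\rho_j^{2m}\min\{\mu_i,\mu_j\}.$$
The upper bounds hold for all $m$.

To check the second lower bound, fix $i<j$ and let $\mu_l\ge|\mu|/d$ be a largest weight. If $l\ge j$, the pair $(i,l)$ contributes at least $\rho_j^{2m}\mu_i/d$ to the middle sum. If $l<j$, the pair $(l,j)$ contributes at least $\rho_j^{2m}\mu_j/d$.

Insert these bounds in (a14). The term for the pair $(i,j)$ is $\pi_j$ times the solution of (a2) for $(\theta_i,\theta_j)$, evaluated at $x=\ln(\pi_i/\pi_j)$, with source $\rho_j^{2m}\min\{e^x,1\}$. For the lower bound, this source is restricted to large $m$. By Lemma A1(ii) and (iii), the term has order $\Gamma_1^{ij}(n)$ in both cases. □
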